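# Small Fields for Optimal Functional Broadcast Repair of Multiple Partial Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is stored on $n$ nodes, any $k$ of which can recover it. When $r$ nodes each lose a fraction $1-\rho$ of their $\alpha$ packets, $d$ arbitrary helpers broadcast $\beta$ packets each to repair them. Mital, Kralevska, Ling and Gündüz determined the storage-bandwidth trade-off of this system for $r\mid k$, using linear codes over a sufficiently large field. Even for $\rho=0$, the known general bounds on that field are exponential in $n$ at fixed rate.

We attain every corner of the trade-off, for all admissible $n,k,d,r$ and rational $\rho<1$, with zero error over unlimited repair rounds and with an explicit field size. This size is polynomial in a wide range. Fix $r$ and $\rho$, and take a corner with $\alpha/\beta=\Omega(n)$, excluding the minimum-bandwidth corner if $r\nmid k$. With the subpacketization of Mital et al., a field of size $O(n^{\max\{2,d-k+r\}})$ suffices when $d-k$ is fixed. For arbitrary $d-k$, repair coefficients from a field of size $O(n^{\max\{2,2r-1\}})$ suffice, if the file is first encoded over an extension field. For $r=\beta=1$, $\rho=0$ and corners with $\Omega(n)\le\alpha\le d-2$, the smallest coefficient field has size between $d/2$ and $O(d(n-d))$. Our zero-error selection of coefficients is not polynomial-time. Choosing them at random is efficient and has an explicit error bound.

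## I. Introduction

Caches at the wireless edge hold coded pieces of a file, so that a user can recover it from any $k$ of $n$ nodes. When some of the stored data is lost, the other nodes must restore the redundancy. Dimakis et al. [2] showed that the traffic needed to repair one node trades off against the storage per node, and that the optimal trade-off is given by a cut-set bound. Its two ends are the minimum-storage (MSR) and minimum-bandwidth (MBR) points.

Mital, Kralevska, Ling and Gündüz [1] studied $r$ simultaneous *partial* failures, repaired by broadcasts from $d$ helpers. Their Theorem 1 gives the trade-off for $r\mid k$ and states that linear codes achieve it. Its proof uses network coding on a finite graph, so the field depends on the number of repair rounds. They also propose a randomized scheme with linear subpacketization, and argue that it succeeds with high probability over a sufficiently large field. We strengthen these achievability statements by giving zero-error codes with an explicit, and often polynomial, field size.

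### A. Exact vs functional repair

Exact repair restores the lost packets themselves, whereas functional repair may write different ones. For $r=1$, exact repair over small fields attains the MBR point, and the MSR point when $d\ge 2k-2$ [3]. It cannot attain the interior corners [4], [5], so these require functional repair.

Under functional repair, new coefficients are recorded and communicated in every round. The field size therefore governs both the overhead and the cost of arithmetic. The standard analysis imposes at least $\binom nk$ rank conditions and bounds the failure probability of each by a multiple of $1/q$. This leads to an exponential field size $q$.

### B. Related work

The trade-off for full failures of $r$ nodes was obtained in [6]–[8]. Wu [9] proved that a fixed field supports unlimited single-node repairs, and Hu, Sung and Chan [6] did so for broadcast repair. Recently, Gao and Shum [10] and Gao and Hou [11] gave fixed-field codes in which helpers forward stored packets without computation. Their codes select the helpers. All these field-size bounds are at least exponential when $k/n$ tends to a constant in $(0,1)$.

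Hollmann and Poh [12] (see also [13]) attain all corners over fields of linear size when $r=1$ and $k=d=n-1$. Table I summarizes the comparison.

**Table I. Functional-repair codes meeting the cut-set bound.**

| Setting | Sufficient field size | Ref. |
|---|---|---|
| $\rho=0$, arbitrary helpers | exponential at fixed rate | [9], [6] |
| $r=1$, $\rho=0$, $k=d=n-1$ | $d-1$ | [12] |
| $r=1$, $\rho=0$, selected helpers | $\max\{n\alpha,\ \alpha!(\alpha+1)^d\sum_{j<k}\binom{n-d-1}{j}\}$ | [10] |
| MSR, $r\le k$, $\rho=0$, selected helpers | $\max\{n\alpha,\ \binom{n\alpha-2}{k\alpha-1}+1\}$ | [11] |
| $r\mid k$, outer code, high probability | not quantified | [1] |
| Fixed $r,\rho,d-k$, arbitrary helpers (∗) | $O(n^{\max\{2,d-k+r\}})$ | Corollary 1(a) |
| Fixed $r,\rho$, arbitrary helpers, outer code (∗) | $O(n^{\max\{2,2r-1\}})$ for repair | Corollary 1(b) |

(∗) Corners with $\alpha/\beta=\Omega(n)$, excluding the MBR corner if $r\nmid k$.

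We use several earlier ideas. Maintaining rank inequalities between rounds goes back to [9]. For $k=d=n-1$ and $r=1$, our invariant is that of [12], where an MDS combining matrix is used and shown to be necessary. The outer Gabidulin code [16] is used as in [1]. Our treatment of partial failures combines coset coding for defective memories [17] with Wu's observation [18] that interference from a decodable layer is harmless. Using spare dimensions to beat an exponential union bound is familiar from list decoding of random Reed–Solomon codes [14], [15]. There the spare dimensions cost some rate, whereas here the cut-set bound is met exactly.

### C. Our contributions

1. We attain every corner, for all admissible parameters, with zero error over unlimited rounds and an explicit field size. Helpers and erasure patterns are arbitrary, and only erased packets are rewritten (Theorem 1).
2. We obtain the polynomial bounds in the last two rows of Table I, with the subpacketization of [1] (Theorem 2 and Corollary 1). The main step is Lemma 2. It shows that a rank condition becomes less likely to fail as it involves more nodes outside the helper set.
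3. For fixed $r$ and $\rho$, and with an outer code, we attain *every* corner of [1, Theorem 1] with a repair field of size $O(n)$ and subpacketization $O(d)$ (Corollary 2).
4. For $\rho=0$, we prove that $q^\beta>d/2$ is necessary at all but at most three corners (Theorem 3).

Section II gives the model, Section III the results, and Section IV the construction. Section V discusses costs and limitations, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

Let $r\ge1$ and $1\le k\le d\le n-r$. A file of $M$ packets is stored on $n$ nodes with $\alpha$ packets each, so $\alpha$ is the subpacketization. We write $c=d-k$, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

In a repair round, each node of an arbitrary $r$-set $\mathcal N$ loses any $\alpha_0=(1-\rho)\alpha\ge1$ of its packets. It knows their positions and keeps the other $\alpha_1=\rho\alpha$ packets. Each node of an arbitrary $d$-set $\mathcal H$, disjoint from $\mathcal N$, then broadcasts $\beta$ packets. Each faulty node computes its new content from the broadcasts and its remaining packets. As usual in functional repair, coefficients may depend on the history but not on the file. They are available as metadata and are not charged to $\alpha$ or $\beta$.

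A code is *feasible* if any $k$ nodes determine the file after every finite sequence of rounds. It repairs *in place* if only erased positions are rewritten.

A code has *repair field* $\mathbb F_q$ if its packets lie in $\mathbb F_q^l$ for some $l$, its initial encoding is $\mathbb F_q$-linear, and every packet computed during repair is an $\mathbb F_q$-linear combination of packets. If $l=1$, it is a *code over* $\mathbb F_q$.

### A. Cut-set bound

For $0\le\nu\le\lceil k/r\rceil$, put $a_\nu=(k-\nu r)^+$ and

$$C_\nu=a_\nu\alpha_0+\beta\sum_{i=0}^{\nu-1}(d-a_\nu-ir).$$

**Proposition 1** (cf. [1], [6]–[8]). *Every feasible code satisfies*

$$M\le M^*:=k\alpha_1+\min_\nu C_\nu. \tag{1}$$

*Proof.* Start with a set $A$ of $a_\nu$ nodes and run $\nu$ rounds. In each round, let $r$ nodes outside $A$ fail, take $\mathcal H\supseteq A$, and add the repaired nodes to $A$, stopping at $|A|=k$. The final content of $A$ is determined by its initial $a_\nu\alpha$ packets, the $\alpha_1$ surviving packets of each added node, and the $(d-a_\nu-ir)\beta$ packets sent from outside $A$ in round $i+1$, for each $i$. These $k\alpha_1+C_\nu$ packets must determine the file. ∎

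For $r\mid k$, the value $M^*$ is the min-cut underlying [1, Theorem 1].

For $\nu\ge1$, let $w_\nu=a_{\nu-1}-a_\nu\in[r]$. Direct subtraction gives

$$C_{\nu-1}-C_\nu=w_\nu\alpha_0-(\nu w_\nu+c)\beta.$$

We say that $(\alpha_0,\beta)$ is at *corner* $\nu$ if

$$\alpha_0/\beta=\nu+c/w_\nu. \tag{2}$$

These ratios increase with $\nu$. Hence the minimum in (1) equals $C_{\nu-1}=C_\nu$ at corner $\nu$, and equals $C_\nu$ between corners $\nu$ and $\nu+1$. The first corner is the MSR point and the last is the MBR point.

A corner is *regular* if $\nu r\le k$, that is, if $w_\nu=r$. The only irregular corner is the MBR point when $r\nmid k$. At a regular corner we write

$$D=r\alpha_0/\beta=c+\nu r\le d.$$

Let $\xi$ be a positive integer such that $\rho\xi$ is an integer. The parameters used in [1] are

$$\alpha=\xi D,\qquad \beta=(1-\rho)\xi r. \tag{3}$$

## III. Storage-Bandwidth Trade-off over Small Fields

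Define

$$L=d(n-d-r+1),\qquad \Gamma=\min\{3^n,\ L^{\min\{d,\,n-d-r\}}\},\qquad b=\lceil r/\beta\rceil,$$

and

$$q_0(c,\nu)=\min\{3^n,\ 2^{r+5}K\,\Gamma^{1/\theta}\}, \tag{4}$$

where

$$K=L^{b-1}\max\{L,d^{c+r}\},\qquad \theta=1+(\nu-1)\beta.$$

**Theorem 1.** *Let the positive integers $\alpha_0,\beta$ be at corner $\nu$, let $\alpha_1\ge0$ be any integer, and put $q_0=q_0(c,\nu)$. For every prime power*

$$q\ge\max\{n,\ r\alpha+d\beta,\ q_0\},$$

*there is a feasible code over $\mathbb F_q$ with $M=M^*$. It repairs in place, and its broadcasts do not depend on the erased positions.*

*If the helpers instead draw their coefficients uniformly and independently, then any $k$ nodes determine the file throughout $\tau$ rounds with probability at least $1-\tau q_0/q$.*

*Proof.* See Appendix D. ∎

An outer code reduces the exponent $c$ to its remainder modulo $r$.

**Theorem 2.** *At a regular corner, put $c'=c\bmod r$ and $\nu'=\lfloor D/r\rfloor$. Then Theorem 1 holds with $q_0=q_0(c',\nu')$ for a code with repair field $\mathbb F_q$ and packet length $l\le d\alpha_0$.*

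*Proof.* See Appendix D. ∎

**Corollary 1.** *Fix $r,\rho,\xi$ and $\varepsilon>0$. Take a regular corner with the parameters (3), and suppose that $D\ge\varepsilon n$ or $d=n-r$. Then $M^*$ is attained by a feasible code*

- *(a) over a field of size $O(n^{\max\{2,d-k+r\}})$, if $d-k$ is also fixed;*
- *(b) with a repair field of size $O(n^{\max\{2,2r-1\}})$, for arbitrary $d-k$.*

*Under the weaker hypothesis $D\ge\varepsilon\min\{n/\log n,\ d,\ n-d-r\}$, both statements hold with size $n^{O(1)}$.*

**Corollary 2.** *Every regular corner is attained, with $\alpha\le S$ and for every prime power $q\ge\max\{n,S\}$, by a feasible code*

- *(a) over $\mathbb F_q$, where $S=11\xi(d-k+r)d$;*
- *(b) with repair field $\mathbb F_q$, where $S=11\xi rd$.*

Both corollaries are proved in Appendix E.

**Remark 1.** A rational point between corners $\nu$ and $\nu+1$ is attained by a direct sum of copies of the two corner codes for $\rho=0$, because both have file size $C_\nu$, which is linear in $(\alpha_0,\beta)$. Lemma 4 then handles $\rho>0$, provided $q\ge\alpha$. Thus Theorem 1 gives the whole trade-off, whether or not $r$ divides $k$.

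**Remark 2.** For $r\nmid k$, the proof of [1, Theorem 2] uses only cuts in which the incomplete group of nodes comes last. As shown in [8], this group may have to come first. For $k=d=3$, $r=2$, $\rho=0$, $\alpha=3$ and $\beta=2$, those cuts give $8$, whereas $M^*=7$.

**Theorem 3.** *Let $\rho=0$, and take a regular corner with $2\le D\le d-2$. Every feasible code with $M=M^*$ and repair field $\mathbb F_q$ satisfies $q^\beta\ge d/2+1$.*

*Proof.* See Appendix F. ∎

## IV. Code Construction

### A. Subspace view

Until Section IV-D, assume $\rho=0$, so that $\alpha=\alpha_0$. Fix a corner $\nu$ and put $P=C_{\nu-1}$. The file is a vector in $\mathbb F_q^P$, and each packet is its inner product with a *coding vector*. Let $W_i$ be the span of the coding vectors at node $i$, and let $W_A=\sum_{i\in A}W_i$.

### B. Code construction for any corner with $\rho=0$ (full-node repair)

*1) Condition for an optimal scheme.* For $0\le a<k$, put $s_a=\lceil(k-a)/r\rceil$ and

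$$\delta_a=\beta\min\{\nu,s_a\}+\epsilon_a,\qquad
\epsilon_a=\begin{cases}\alpha_0-\nu\beta,&(a\bmod r)<w_\nu,\\ 0,&\text{otherwise.}\end{cases}$$

The $\delta_a$ are integers with $\beta\le\delta_a\le\alpha_0$. Define

$$\psi(a)=\sum_{0\le i<\min\{a,k\}}\delta_i.$$

A state is *good* if

$$\dim W_A\ge\psi(|A|)\quad\text{for all }A\subseteq[n]. \tag{5}$$

Since $\psi$ is constant from $k$ onwards, it is enough to check $|A|\le k$.

**Lemma 1.** *We have $\psi(k)=P$. Moreover, let $a\ge0$, $1\le u\le r$ and $a+u\le k$, and put $j=k-a$ and $s=s_a$. Then*

- *(i)* $\psi(a+u)-\psi(a)\le u\big(\alpha_0-\beta(\nu-s)^+\big)$;
- *(ii)* $\psi(a+u)-\psi(a)\le\beta\big(c+j-(s-\nu)^+\big)$;
- *(iii)* $\psi(a+t)-\psi(a)\ge\beta\big(t+\min\{\nu,s\}-1\big)$ *for* $1\le t\le j$;
- *(iv)* $\psi(k)-\psi(a+u)\ge\beta(s-1)$.

*Proof.* See Appendix A. ∎

*2) Reconstruction.* In a good state, any $k$ nodes span $\mathbb F_q^P$ and therefore determine the file.

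*3) Initial encoding.* For $t\in[\alpha_0]$, let $k_t$ be the number of indices $a<k$ with $\delta_a\ge t$. Then $\sum_tk_t=P$. Split the file into parts of lengths $k_t$, and encode part $t$ with an $[n,k_t]$ Reed–Solomon code, storing one symbol per node. This needs $q\ge n$. Any $a\le k$ nodes have rank

$$\sum_t\min\{a,k_t\}\ge\sum_t\big|\{i<a:\delta_i\ge t\}\big|=\psi(a),$$

so the initial state is good.

*4) Repair scheme.* Fix, for all rounds, an $r\alpha_0\times d\beta$ Cauchy matrix $G$. It exists when $q\ge r\alpha_0+d\beta$, and all its square submatrices are nonsingular. In each round, index its columns by $\mathcal H\times[\beta]$ and assign $\alpha_0$ rows to each faulty node.

Helper $i$ broadcasts $\beta$ linear combinations of its packets, with coding vectors $v_{i,1},\dots,v_{i,\beta}\in W_i$. Each faulty node applies its rows of $G$ to the broadcasts and stores the result. For $B\subseteq\mathcal N$, let $W'_B$ be the span of the new coding vectors of $B$.

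In the next two lemmas, the state before the failure is good and the helpers' coefficients are uniform and independent. The vectors $v_{i,t}$ are then independent, with $v_{i,t}$ uniform on $W_i$.

**Lemma 2.** *Let $A\subseteq[n]\setminus\mathcal N$ and $\emptyset\ne B\subseteq\mathcal N$ have sizes $a$ and $u$, with $a+u\le k$. Put*

$$s=s_a,\qquad m=|A\setminus\mathcal H|,\qquad h=|\mathcal H\setminus A|.$$

*For every integer $g\ge0$ with $gr\le m\beta$ and $g\le\beta(\nu-s)^+$,*

$$\Pr\big[\dim(W_A+W'_B)<\psi(a+u)\big]\le\frac{2^h}{q-1}\,q^{-\beta(s-1)-g}.$$

*Proof.* See Appendix B. ∎

The number of sets $A$ grows with $s$ and $m$. So does the exponent in Lemma 2, at least until it reaches $\beta(\nu-1)$. This allows a union bound over exponentially many sets in a small field.

**Lemma 3.** *If $q\ge q_0=q_0(c,\nu)$, the new state fails to be good with probability less than $q_0/q$.*

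*Proof.* See Appendix C. ∎

In particular, some choice of coefficients leads to a good state. The zero-error scheme uses the first such choice in a fixed order.

### C. Linearized polynomials

At a regular corner, put $k'=k+r\lfloor c/r\rfloor\le d$. Then

$$d-k'=c',\qquad \nu'=\nu+\lfloor c/r\rfloor,\qquad \nu'r\le k',\qquad \alpha_0/\beta=\nu'+c'/r.$$

So $(\alpha_0,\beta)$ is also at the regular corner $\nu'$ of the system $(n,k',d,r)$. Let $\psi'$ be the function in (5) for that system.

At a regular corner, $\delta_a=\alpha_0-\beta(\nu-s_a)^+$. Passing from $k$ to $k'$ adds the same integer to $\nu$ and to $s_a$. Therefore $\psi'(k)=\psi(k)=P$.

Run the scheme of Section IV-B for $k'$. Its coding vectors lie in $\mathbb F_q^l$, where $l=\psi'(k')\le d\alpha_0$. Identify this space with $\mathbb F_{q^l}$. For a file $(m_1,\dots,m_P)\in\mathbb F_{q^l}^P$, let the packet with coding vector $v$ be $f(v)$, where

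$$f(x)=\sum_{i=1}^Pm_ix^{q^{i-1}}.$$

As $f$ is $\mathbb F_q$-linear, the repair operations are unchanged. In a good state, any $k$ nodes know $f$ on a subspace with at least $q^P$ elements. Since $\deg f\le q^{P-1}$, they determine the file.

### D. Code construction for any corner with $\rho>0$ (partial repair)

**Lemma 4.** *Suppose a feasible code for full failures has parameters $(\alpha_0,\beta)$, file size $P$ and repair field $\mathbb F_q$. Let $\alpha=\alpha_0+\alpha_1$ and $q\ge\max\{n,\alpha\}$. Then there is a feasible code for partial failures with file size $P+k\alpha_1$ and the same broadcasts, repair field and packet length. It repairs in place.*

*Proof.* Let $\Phi$ be an $\alpha_0\times\alpha$ Vandermonde matrix with distinct evaluation points, so that any $\alpha_0$ columns are independent. Split the file into a part $F$ of $P$ packets and a part $F'$ of $k\alpha_1$ packets. Let $z_i$ be the content of node $i$ when the given code stores $F$.

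Encode $F'$ with $\alpha_1$ copies of an $[n,k]$ Reed–Solomon code. Use a fixed basis of $\ker\Phi$ to map the $\alpha_1$ packets of node $i$ injectively to a vector $p_i$ of $\alpha$ packets with $\Phi p_i=0$. Any $k$ of the $p_i$ determine $F'$.

Node $i$ stores a vector $x_i$ of $\alpha$ packets satisfying

$$\Phi x_i=z_i,\qquad x_i=p_i+R_i(F), \tag{6}$$

where $R_i$ is a known $\mathbb F_q$-linear map. Initially, take $x_i=p_i+\Psi z_i$ for a right inverse $\Psi$ of $\Phi$.

A helper computes $z_i=\Phi x_i$ and broadcasts as in the given code. A faulty node computes its new $z_i'$ from the broadcasts. If $E$ is its set of erased positions, the submatrix $\Phi_E$ is invertible. So there is a unique way to fill these positions such that $\Phi x_i'=z_i'$.

The difference $x_i'-x_i$ vanishes outside $E$ and equals $\Phi_E^{-1}(z_i'-z_i)$ on $E$. It is a known linear function of $F$, so (6) is preserved.

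From any $k$ nodes, a user computes the $z_i$ and decodes $F$. The user then subtracts $R_i(F)$ to obtain the $p_i$, and decodes $F'$. ∎

## V. Results and Discussion

### A. Field size

Consider the classical case $r=\beta=1$, $\rho=0$. By Theorem 2, every corner is attained with any repair field of size

$$q\ge64\,d(n-d)\,3^{n/\alpha}. \tag{7}$$

When $k=d$, Theorem 1 gives the same bound without an outer code. For corners with $\max\{2,\varepsilon n\}\le\alpha\le d-2$, Theorem 3 then places the smallest repair field between $d/2+1$ and $O(d(n-d))$. Its size is $\Theta(n)$ if $n-d$ is also bounded.

For example, take $n=200$, $k=d=100$ and $\alpha=50$. Then $q=2^{26}$ satisfies (7). The bound of [10] exceeds $2^{880}$ for these parameters, although that code has the further property that its helpers do no computation.

### B. Subpacketization and overhead

Corollary 1 uses exactly the subpacketization of [1]. Corollary 2 removes the restriction on $D$ by allowing a larger subpacketization. In part (b), this is still linear in $d$ for fixed $r$ and $\xi$.

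Because $G$ is fixed, a round introduces only $d\beta\alpha_0$ new coefficients. Under Corollary 1, each has $O(\log n)$ bits. The outer code shortens these coefficients, but it does not reduce the minimum file size, since a packet has $l$ symbols. Our $l\le d\alpha_0$ is no larger than the extension degree $(n-r)\alpha_0$ used for full failures in [1].

### C. Computational complexity

The zero-error scheme needs only the current coding vectors and the maps $R_i$, so its metadata does not grow with time. For $q\ge2q_0$, valid coefficients can be found by sampling and testing, with at most two trials on average. A direct test of (5) takes up to $2^n$ rank computations, and we do not have a polynomial-time test. Omitting the test gives the efficient randomized scheme of Theorem 1.

## VI. Conclusions

The trade-off for broadcast repair of partial failures can be attained in place, with zero error, for unlimited rounds and arbitrary helpers. Under the hypotheses of Corollary 1, this needs only a polynomial field, or a polynomial repair field when $d-k$ is unbounded.

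Three questions remain open. The first is whether the factor $d^{d-k}$ can be removed without an outer code. The second is whether corners with small $D$ admit polynomial fields at the subpacketization (3) when many nodes are not helpers. The third is whether zero-error coefficients can be selected in polynomial time.

## Appendix

### A. Proof of Lemma 1

By (2), the $r$-periodic sequence $\epsilon_i$ has sum $c\beta$ over a period.

For $i<a_{\nu-1}=k-(\nu-1)r$ we have $s_i\ge\nu$. We also have $\epsilon_i=\alpha_0-\nu\beta$, because either $w_\nu=r$ or $a_{\nu-1}=w_\nu$. So $\delta_i=\alpha_0$ for these $i$. The remaining indices form $\nu-1$ blocks of length $r$, on which $s_i$ takes the values $\nu-1,\dots,1$. Hence

$$\psi(k)=a_{\nu-1}\alpha_0+\beta\sum_{\sigma=1}^{\nu-1}(c+\sigma r)=C_{\nu-1}.$$

(i) For $i\ge a$ we have $s_i\le s$. Thus $\delta_i\le\beta\min\{\nu,s\}+\alpha_0-\nu\beta=\alpha_0-\beta(\nu-s)^+$.

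(ii) We have

$$\sum_{i=a}^{a+u-1}s_i\le\sum_{t=0}^{r-1}\left\lceil\frac{j-t}{r}\right\rceil=j,$$

since all terms of the second sum are nonnegative. Therefore $\psi(a+u)-\psi(a)\le c\beta+\beta\min\{j,\nu r\}$. This proves (ii) for $s\le\nu$. If $s>\nu$, use $j-\nu r\ge(s-1-\nu)r+1\ge s-\nu$.

(iii) We have $\delta_a\ge\beta\min\{\nu,s\}$, and each of the other $t-1$ increments is at least $\beta$.

(iv) The left side is at least $\beta(j-u)\ge0$. If $s\ge2$, then $j-u\ge(s-2)r+1\ge s-1$. ∎

### B. Proof of Lemma 2

Put $j=k-a$, so that $h=d-(a-m)=c+j+m$. Let

$$\Delta=\psi(a+u)-\dim W_A,\qquad R=\Delta+gu.$$

We may assume $\Delta\ge1$. The old state is good, so $\Delta\le\psi(a+u)-\psi(a)$. Lemma 1(i) and $g\le\beta(\nu-s)^+$ give $R\le u\alpha_0$. Lemma 1(ii) and $gu\le m\beta$ give $R\le h\beta$.

Choose $R$ of the rows of $G$ assigned to $B$, and restrict them to the columns $J=(\mathcal H\setminus A)\times[\beta]$. They generate an $[h\beta,R]$ MDS code $\mathcal C$. Thus the values on any $R$ positions can be prescribed, and the words vanishing on $z$ given positions form a space of dimension $(R-z)^+$.

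For $y\in\mathcal C$, put $v(y)=\sum_{\pi\in J}y_\pi v_\pi$. The coding vectors of the omitted columns lie in $W_A$, so

$$v(y)\in W_A+W'_B. \tag{8}$$

List the positions of $J$ by cycling through its $h$ helpers $\beta$ times. Split the first $gu$ positions into consecutive groups $I_1,\dots,I_g$ of size $u$. Since $u\le j\le h$, each group belongs to $u$ distinct helpers. Let $I$ be the union of the groups. The subcode $\mathcal C_0$ of words vanishing on $I$ has dimension $\Delta$.

*Step 1: the rank obtained without $I$.* Put $U_0=W_A+v(\mathcal C_0)$ and $x_0=\psi(a+u)-\dim U_0$. By rank–nullity, $x_0$ is the dimension of $\{y\in\mathcal C_0:v(y)\in W_A\}$. Hence

$$\mathbb E[q^{x_0}-1]=\sum_{0\ne y\in\mathcal C_0}\Pr[v(y)\in W_A]. \tag{9}$$

Group the words $y$ by the set $T\subseteq\mathcal H\setminus A$ of helpers at which they have a nonzero entry. Let $t=|T|\ge1$. For such a word, $v(y)$ is uniform on $W_T$. By (5),

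$$\Pr[v(y)\in W_A]=q^{\dim W_A-\dim W_{A\cup T}}\le q^{\dim W_A-\psi(a+t)}.$$

Suppose $t>j$. Then $\psi(a+t)=\psi(k)$, and there are at most $q^\Delta$ words. By Lemma 1(iv), the set $T$ contributes at most

$$q^{\psi(a+u)-\psi(k)}\le q^{-\beta(s-1)}$$

to (9).

Suppose $t\le j$. The words are nonzero and vanish on $(h-t)\beta$ given positions, so there are at most $q^{R-(h-t)\beta}$ of them. The contribution of $T$ is then at most $q^X$, where

$$X=\psi(a+u)-\psi(a+t)+gu-(c+j+m-t)\beta.$$

Lemma 1(ii), Lemma 1(iii) and $gu\le m\beta$ give

$$X\le-\beta(s-\nu)^+-\beta(\min\{\nu,s\}-1)=-\beta(s-1).$$

There are at most $2^h$ sets $T$. Therefore

$$\mathbb E[q^{x_0}-1]\le2^hq^{-\beta(s-1)}. \tag{10}$$

*Step 2: each group gains a factor $q$.* For $p\in[g]$, fix a word $y_p\in\mathcal C$ that equals $1$ on $I_p$ and $0$ on $I\setminus I_p$. This is possible because $|I|\le R$. Put

$$U_p=U_{p-1}+\operatorname{span}\{v(y_p)\},\qquad x_p=\big(\psi(a+u)-\dim U_p\big)^+.$$

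Condition on all $v_\pi$ with $\pi\notin I_p$. This fixes $U_{p-1}$, because the words of $\mathcal C_0$ and $y_1,\dots,y_{p-1}$ vanish on $I_p$. Let $T_p$ be the set of $u$ helpers of $I_p$. The vector $v(y_p)$ is conditionally uniform on a coset of $W_{T_p}$.

Suppose $x=x_{p-1}\ge1$. The space $U_{p-1}+W_{T_p}$ contains $W_{A\cup T_p}$, so its dimension is at least $\psi(a+u)=\dim U_{p-1}+x$. Thus $v(y_p)\in U_{p-1}$ with conditional probability at most $q^{-x}$. In that event $x_p=x$, and otherwise $x_p=x-1$. The conditional expectation of $q^{x_p}-1$ is therefore at most

$$q^{x-1}-1+q^{-x}(q^x-q^{x-1})=\frac{q^x-1}{q}.$$

If $x=0$, then $x_p=0$ and the same bound holds. Taking expectations, iterating, and using (10), we obtain

$$\mathbb E[q^{x_g}-1]\le2^hq^{-\beta(s-1)-g}.$$

By (8), $U_g\subseteq W_A+W'_B$. So the event in the lemma implies $x_g\ge1$, that is, $q^{x_g}-1\ge q-1$. Markov's inequality finishes the proof. ∎

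### C. Proof of Lemma 3

Sets disjoint from $\mathcal N$ still satisfy (5). It remains to consider the pairs $(A,B)$ of Lemma 2. For each pair, take

$$g=\min\{\lfloor m/b\rfloor,\ \beta(\nu-s)^+\},\qquad E=\beta(s-1)+g.$$

This $g$ is admissible because $b\beta\ge r$. The failure probability is at most $\Sigma/(q-1)$, where

$$\Sigma=\sum_{(A,B)}2^hq^{-E}.$$

Since $q\ge q_0>3$, it suffices to prove $\Sigma\le\frac23q_0$.

Each helper contributes a factor $1$ to $2^h$ if it lies in $A$, and a factor $2$ otherwise. Hence

$$\sum_{(A,B)}2^h\le3^d2^{n-d}\le\tfrac23\,3^n. \tag{11}$$

This settles the case $q_0=3^n$. From now on, let $q_0=2^{r+5}K\Gamma^{1/\theta}$. Then $q\ge L^b\Gamma^{1/\theta}$.

Put $n'=n-d-r+1$, so that $L=dn'$, and give $A$ the weight $\omega(A)=(2/d)^h(1/n')^m$. The set $A$ is determined by $\mathcal H\setminus A$ and $A\setminus\mathcal H$. Therefore

$$\sum_A\omega(A)\le(1+2/d)^d(1+1/n')^{n'-1}<e^3<21. \tag{12}$$

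Since $h=c+(k-a)+m\le c+sr+m$ and $d\le L$, we have

$$2^h=\omega(A)\,d^h(n')^m\le\omega(A)\,d^{c+r}L^{r(s-1)+m}.$$

Also, $q^E\ge L^{r(s-1)+bg}\,\Gamma^{E/\theta}$. Consequently

$$2^hq^{-E}\le\omega(A)\,d^{c+r}L^{m-bg}\,\Gamma^{-E/\theta}. \tag{13}$$

*Pairs with $g=\lfloor m/b\rfloor$.* Here $m-bg\le b-1$, so the right side of (13) is at most $\omega(A)K$.

*The remaining pairs.* Here $g=\beta(\nu-s)^+$, so $E\ge\beta(\nu-1)=\theta-1$. There are two cases.

- If $\Gamma=L^{\min\{d,n-d-r\}}$, then $L^m\le\Gamma$, because $m\le a\le d$ and $m\le n-d-r$. The right side of (13) is then at most $\omega(A)K\Gamma^{1/\theta}$.
- If $\Gamma=3^n$, then $q^E\ge\Gamma^{1-1/\theta}$. By (11), these pairs contribute at most $\Gamma^{1/\theta}$ in total.

There are at most $2^r-1$ sets $B$. In either case, (12) gives

$$\Sigma\le\big(21(2^r-1)+1\big)K\Gamma^{1/\theta}\le\tfrac{21}{32}\,q_0<\tfrac23\,q_0.$$

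This proves the lemma. ∎

### D. Proofs of Theorems 1 and 2

The initial state of Section IV-B is good. By Lemma 3, from any good state and for any $\mathcal N$ and $\mathcal H$, some coefficients lead to a good state. By induction, the zero-error scheme is feasible for full failures, with file size $P$. Lemma 4 turns it into an in-place code with file size $P+k\alpha_1=M^*$. Its broadcasts are those of the full-failure code, so they do not depend on the erased positions.

With random coefficients, Lemma 3 bounds by $q_0/q$ the conditional probability of leaving the good states in any one round. The decoding in Lemma 4 succeeds whenever the underlying state is good. A union bound over $\tau$ rounds completes the proof of Theorem 1.

For Theorem 2, apply Lemma 3 to the system $(n,k',d,r)$ at corner $\nu'$. Section IV-C gives a full-failure code of file size $P$ that is decodable from any $k$ nodes in every good state. The rest of the argument is unchanged. ∎

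### E. Proofs of Corollaries 1 and 2

For parts (a), use Theorem 1 and put $(\bar c,\bar\nu)=(c,\nu)$. For parts (b), use Theorem 2 and put $(\bar c,\bar\nu)=(c',\nu')$. In both cases $D=\bar c+\bar\nu r$, so the value of $\theta$ in $q_0(\bar c,\bar\nu)$ satisfies

$$\theta\ge\bar\nu\ge\frac{D}{\bar c+r}. \tag{14}$$

*Corollary 1.* Under (3) we have $b=1$, $L\le n^2$ and $r\alpha+d\beta=O(n)$. Hence $K\le n^{\max\{2,\bar c+r\}}$, and $\bar c\le r-1$ in part (b). By (14), $\theta=\Omega(D)$.

If $D\ge\varepsilon n$, then $\Gamma^{1/\theta}\le3^{n/\theta}=O(1)$. If $d=n-r$, then $\Gamma=1$. In general,

$$\log\Gamma=O\big(\min\{n/\log n,\ d,\ n-d-r\}\cdot\log n\big),$$

so the weaker hypothesis gives $\Gamma^{1/\theta}=n^{O(1)}$. Take $q$ to be the least admissible power of two.

*Corollary 2.* Start with full failures, $\alpha_0=D$ and $\beta=r$. We have $2^{r+5}\le n^{r+5}$, $K\le n^{\bar c+r+1}$ and $\Gamma\le n^{2d}$. Since $q\ge n$, the relevant theorem applies to the field $\mathbb F_{q^t}$, where

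$$t=\bar c+2r+6+\lceil2d/\bar\nu\rceil.$$

Expand each symbol in a basis of $\mathbb F_{q^t}$ over $\mathbb F_q$. This splits each packet into $t$ packets, on which multiplication by a scalar acts as a $t\times t$ matrix over $\mathbb F_q$. We obtain an optimal full-failure code with repair field $\mathbb F_q$, parameters $(tD,tr)$ and the same $l$. By (14) and $D\le d$,

$$tD\le(\bar c+2r+7)d+2d(\bar c+r)=(3\bar c+4r+7)d.$$

This is at most $11(c+r)d$ in part (a), and at most $11rd$ in part (b).

Finally, take $(1-\rho)\xi$ copies of this code and apply Lemma 4 with $\alpha=\xi tD\le S\le q$. ∎

### F. Proof of Theorem 3

Consider the first repair round. The $r\alpha$ new packets are obtained from the broadcasts by some matrix $G\in\mathbb F_q^{r\alpha\times d\beta}$. Divide its columns into $d$ blocks, one for each helper.

Suppose that, for some $z\ne0$, the vector $zG$ is supported on the blocks of a set $A$ of $d-D=a_\nu$ helpers. Then one of the new packets is determined by the other packets stored in $A\cup\mathcal N$. This set has $a_{\nu-1}$ nodes. Starting the proof of Proposition 1 from it, with $\nu-1$ further rounds, gives $M\le C_{\nu-1}-1<M^*$. This is a contradiction.

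Thus $zG$ has at most $D-1$ zero blocks whenever $z\ne0$. Put $Z=q^\beta$. The row space of $G$ is a code of length $d$ over an alphabet of size $Z$, with $q^{r\alpha}=Z^D$ words. Its projection onto any $D$ blocks is a bijection. We apply the two standard counting bounds for such MDS codes.

First, its projection onto $D+2\le d$ blocks has distance at least $3$. Sphere packing gives $1+(D+2)(Z-1)\le Z^2$, so $Z\ge D+1$.

Second, exactly $Z^2-1$ nonzero words vanish on the first $D-2$ blocks. For each of the other $d-D+2$ blocks, exactly $Z-1$ of these words vanish there too, and no word is counted twice. Hence $(d-D+2)(Z-1)\le Z^2-1$, so $Z\ge d-D+1$.

Adding the two inequalities gives $Z\ge d/2+1$. ∎
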